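\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\FO}{\ensuremath{\mathrm{FO}^2}}
\newcommand{\CT}{\ensuremath{\mathrm{C}^2}}
\newcommand{\FG}{\ensuremath{\mathrm{FO}^2(\Gamma)}}
\newcommand{\SG}{\ensuremath{\mathrm{SmpSL}(\Gamma)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cv}{^{\smile}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Free}{\mathrm{Free}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\n}[1]{\mathit{#1}}

\title{Verifying loop-free scripts with two-column SQL:\\ which foreign keys can be joined?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-variable logic gives a decidable Hoare logic for loop-free scripts with embedded SQL, as long as tables have at most two unbounded columns and queries contain no inner joins. We determine which foreign-key joins can be added. In our setting tables and intermediate results keep two columns. Scripts and specifications may join them along a fixed graph of foreign keys, and may count, up to thresholds, the elements of a fixed set of sorts. We prove that verification over finite databases is decidable if and only if the keys form a forest and only its roots are counted. The decidable case has unrestricted negation, equality, arbitrary many-to-many tables and updates of keys. For a forest of depth $d$, finding a violation of a contract is $d$-NEXPTIME-complete, with thresholds in unary and columns over bounded domains expanded away. The main step is a translation that eliminates all joins from a verification condition and leaves a sentence of two-variable logic with counting.
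\end{abstract}

\section{Introduction}

Much of the logic of a web application sits in short scripts that read and write a relational database. Itzhaky, Kotek, Rinetzky, Sagiv, Tamir, Veith and Zuleger~\cite{source} showed how to verify such scripts automatically. Their language SmpSL is loop-free, and its tables have at most two columns over an unbounded domain. Verification conditions then reduce to the two-variable fragment \FO{} of first-order logic, whose finite satisfiability problem is decidable.

SmpSL has no inner joins, and~\cite{source} names them as one of the features needed to reach real applications. The omission limits specifications as well as code. The rule that a paper may only be assigned to a member of the committee of its conference speaks about a paper, a user and a conference at once. It cannot be written in \FO, or in the extension \CT{} of \FO{} with counting quantifiers. Allowing arbitrary joins gives the calculus of relations, which is undecidable. The join in this rule is special, however: it follows a \emph{foreign key}, from a paper to its conference.

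This paper determines exactly which systems of foreign keys can be joined in this way. We describe a system by a \emph{key graph} $\Gamma$. Its vertices are sorts of identifiers and its edges are the keys along which joins are allowed. Some sorts are marked as \emph{counted}: their elements may be counted up to a threshold, which is what uniqueness constraints require. We keep the restriction to two columns and to loop-free scripts, and we place no restriction on how tables connect the sorts. The answer is that verification is decidable precisely when $\Gamma$ is a forest whose counted sorts are roots. So every kind of entity may have one owner, joins may follow ownership in both directions, and the top-level owners may be counted. A second joinable key, a cycle of keys, or counting below the top each gives undecidability.

Most of the work is in the decidable case. A join can ask for a witness for every \emph{pair} of elements, so the usual model constructions for \FO{} and \CT, which supply boundedly many witnesses per element, do not apply directly. We view a database as a tree and divide the pairs of its nodes into blocks, one for each pair of subtrees. We first show that a block can be rebuilt on standard trees from a finite description of its border. We then show that the compatibility of the unboundedly many blocks around one subtree has a certificate of bounded size. Together, these facts let a \CT{} sentence about the top-level elements describe the whole database.

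\paragraph*{Main contributions}
\begin{enumerate}
\item For each key graph $\Gamma$ we define a logic \FG{} and a loop-free script language \SG{} over two-column tables, with verification conditions of polynomial size.
\item We prove that verification is decidable if and only if $\Gamma$ is a forest whose counted sorts are roots (Theorem~\ref{th:main}).
\item For every such $\Gamma$ of depth $d$ we show that invalidity of Hoare triples is $d$-NEXPTIME-complete, when thresholds are written in unary.
\item For such $\Gamma$ we eliminate joins in favour of \CT{} (Theorem~\ref{th:elim}). If no sort is counted, we also obtain counterexamples of at most $d$-fold exponential size (Corollary~\ref{cor:small}).
\end{enumerate}

\section{Running Example}

We enlarge the conference management example of~\cite{source}. There are four sorts and two keys,
\[
\n{conf}\colon \n{Paper}\to\n{Conf},\qquad \n{inst}\colon\n{User}\to\n{Inst},
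\]
which give the conference of a paper and the institution of a user. The tables $\n{Author}$ and $\n{Assigned}$ relate papers to users, and $\n{PC}$ relates conferences to users. The database should satisfy
\begin{align*}
\n{Inv}_1&=\forall x\forall y\,\bigl(\n{Assigned}(x,y)\to \n{PC}(\n{conf}(x),y)\bigr),\\
\n{Inv}_2&=\forall x\forall y\,\bigl(\n{Assigned}(x,y)\to\neg\exists z\,(\n{inst}(z)=\n{inst}(y)\land\n{Author}(x,z))\bigr).
\end{align*}
The second invariant forbids reviewers from the institution of an author. Already the first is outside \CT. Take two papers, two conferences and two users, and let $\n{conf}$, $\n{PC}$ and $\n{Assigned}$ be perfect matchings. They form two triangles or one hexagon. The invariant distinguishes these cases, and \CT{} does not.

The following function records that user \texttt{u} has moved to institution \texttt{i}.
\begin{verbatim}
move(u, i):
  UPDATE User SET inst = i WHERE id = u;
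  Home  = SELECT Author.paper, User.inst
          FROM Author JOIN User ON Author.user = User.id;
  Clash = SELECT Home.paper, User.id
          FROM Home JOIN User ON Home.inst = User.inst;
  DELETE FROM Assigned WHERE (paper, user) IN (SELECT * FROM Clash);
\end{verbatim}
The first statement alone can break $\n{Inv}_2$, and the other three restore it. The two joins use the key in opposite directions. The first replaces a user by an institution; we call it a \emph{roll-up}. The second tests a table at the institution of a user; we call it a \emph{lookup}.

The keys form a forest of depth two, so our procedure decides whether \texttt{move}, or any other script over these keys, preserves the invariants. The roots $\n{Conf}$ and $\n{Inst}$ may be counted. We may therefore also assume that a table $\n{Payer}$ gives each paper exactly one institution. This is a further foreign key, which can be declared but not joined. Allowing joins along it would make the class of verification problems undecidable. So would allowing users to be counted.

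\section{Verification of \SG{} Programs}

\subsection{Data model}

A \emph{key graph} $\Gamma$ is a finite nonempty directed multigraph with a distinguished set of vertices. Its vertices are \emph{sorts}, its edges $f\colon A\to B$ are \emph{keys}, and the distinguished sorts are \emph{counted}. We call $\Gamma$ \emph{hierarchical} if it has no directed cycle, no sort has two outgoing keys, and no counted sort has an outgoing key. In that case the sorts without an outgoing key are the \emph{root sorts}, and the \emph{depth} of $\Gamma$ is the largest number of sorts on a directed path.

We add a sort $\one$ with the single element $*$, and a map $!_A\colon A\to\one$ for every sort $A$ of $\Gamma$. An \emph{arrow} is a key or one of these maps. Every table name has a \emph{signature} $(A,B)$, a pair of sorts. Tables of signature $(A,\one)$ are unary, and tables of signature $(\one,\one)$ are Boolean flags.

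A \emph{state} interprets the sorts by disjoint finite sets, possibly empty, the keys by total functions, and each table of signature $(A,B)$ by a subset of $A\times B$. A \emph{program variable} is a unary table that holds exactly one element in every state. The graph $\Gamma$ is always fixed, while the table names are part of the input.

The tables of~\cite{source} may have further columns over fixed finite domains. As explained there, these are removed by splitting each table into one table per tuple of values. We assume that this has been done, and measure sizes afterwards.

\subsection{Queries and specifications}

The \emph{queries} of \FG{} have signatures and denote tables. They are built as follows.
\begin{itemize}
\item A table name is a query. So is equality on a sort $A$, with signature $(A,A)$.
\item If $\varphi,\psi$ have signature $(A,B)$, then so do $\neg\varphi$ and $\varphi\land\psi$. The converse $\varphi\cv$ has signature $(B,A)$.
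\item For an arrow $f\colon A\to A'$, the \emph{lookup} $f^*$ turns signature $(A',B)$ into $(A,B)$, and the \emph{roll-up} $\exists_f$ turns $(A,B)$ into $(A',B)$:
\[
(f^*\varphi)(x,y)\iff\varphi(f(x),y),\qquad
(\exists_f\varphi)(x,y)\iff\exists z\,(f(z)=x\land\varphi(z,y)).
\]
\item If $\varphi$ has signature $(A,B)$, $A$ is counted and $k\geq1$, then $\exists^{\geq k}\varphi$ has signature $(\one,B)$. It holds at $(*,y)$ if at least $k$ elements $z$ satisfy $\varphi(z,y)$. The threshold $k$ is written in unary.
\end{itemize}
A \emph{sentence} is a query of signature $(\one,\one)$. It is \emph{satisfiable} if it holds in some state; thus all models are finite. A \emph{join} is a lookup or roll-up along a key. Along $!_A$, these two operations add a dummy column and quantify over $A$. Hence the queries without joins are just many-sorted \FO, with counting over the counted sorts. We use ordinary logical notation when the translation is evident. For example, $f(x)=f(y)$ is obtained from equality by a lookup in each column.

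\subsection{The script language}

The programs of \SG{} are given by
\begin{align*}
P::={}& R:=\varphi \;\mid\; (p,q):=\texttt{CHOOSE}\ \varphi \;\mid\; \texttt{UPDATE}\ f:=p\ \texttt{WHERE}\ \varphi\\
&\mid\; \texttt{if}\ \varphi\ \texttt{then}\ P\ \texttt{else}\ P \;\mid\; \texttt{exit}\;\mid\; P;P .
\end{align*}
Here $p,q$ are distinct program variables, $R$ is any other table, and signatures must match. The first command covers the SELECT, INSERT, DELETE and UPDATE statements of SmpSL. The second picks a row of $\varphi$ nondeterministically, and does nothing if there is none. The third sets the key $f$ to $p$ on all elements that satisfy the unary query $\varphi$.

A \emph{Hoare triple} $\{\alpha\}\,P\,\{\omega\}$ consists of a program and two sentences. It is \emph{valid} if every run of $P$ from a state satisfying $\alpha$ ends in a state satisfying $\omega$.

\subsection{Verification conditions and decidability}

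\begin{lemma}\label{le:vc}
For every $\Gamma$, invalidity of Hoare triples and satisfiability of \FG{} sentences reduce to each other in polynomial time. The reduction from satisfiability produces specifications without joins, and programs that are sequences of single joins.
\end{lemma}

\begin{proof}
We first remove branching. Add a flag $\n{live}$, initially set to true, and store the test of each \texttt{if} in a fresh flag. The guard $g$ of a command is the conjunction of $\n{live}$ with the flags, or negated flags, of the enclosing branches. Replace $R:=\varphi$ by $R:=(g\land\varphi)\lor(\neg g\land R)$. In the other two atomic commands replace $\varphi$ by $g\land\varphi$. Replace \texttt{exit} by $\n{live}:=\n{live}\land\neg g$.

Now compute the weakest precondition backwards, as in~\cite{source}, sharing common subqueries. Let $\chi$ be the current condition. For $R:=\varphi$, substitute $\varphi$ for $R$. For \texttt{CHOOSE}, take
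\[
\bigl(\varphi(p',q')\lor(\neg\exists x\exists y\,\varphi\land p'=p\land q'=q)\bigr)\to\chi[p'/p,q'/q]
\]
with fresh program variables $p',q'$, which are implicitly universally quantified. For an update of $f$, rewrite the joins along $f$ in $\chi$ from the inside out:
\begin{align*}
(f^*\psi)(x,y)&\ \mapsto\ \bigl(\neg\varphi(x)\land (f^*\psi)(x,y)\bigr)\lor\bigl(\varphi(x)\land\psi(p,y)\bigr),\\
(\exists_f\psi)(x,y)&\ \mapsto\ \bigl(\exists_f(\neg\varphi\land\psi)\bigr)(x,y)\lor\bigl(x=p\land\exists z\,(\varphi(z)\land\psi(z,y))\bigr).
\end{align*}
The inserted query $\varphi$ is not rewritten. Each join becomes one join and a constant number of other operations. So the number of joins never exceeds their number in the triple, and the final condition $\chi$ has polynomially many subqueries. The triple is invalid iff $\alpha\land\neg\chi$ is satisfiable together with the sentences saying that program variables are singletons. Sharing is removed by naming each subquery with a fresh table.

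Conversely, given a sentence $\theta$, take a table $R_\psi$ for each subquery $\psi$. The precondition asserts $R_\theta$, and defines $R_\psi$ from the tables of its immediate subqueries whenever the outer operation of $\psi$ is not a join. For each remaining $\psi$, the program applies the join to the table of its argument and stores the result in $R'_\psi$. The postcondition says that some $R'_\psi$ differs from $R_\psi$. This triple is invalid iff $\theta$ is satisfiable.
\end{proof}

Put $\exp_0(m)=m$ and $\exp_{j+1}(m)=2^{\exp_j(m)}$. The class $d$-NEXPTIME is nondeterministic time $\exp_d(n^{O(1)})$.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a key graph. If $\Gamma$ is hierarchical of depth $d$, then invalidity of \SG{} Hoare triples is $d$-NEXPTIME-complete. If $\Gamma$ is not hierarchical, it is undecidable. Both lower bounds hold for specifications without joins.
\end{theorem}

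\begin{proof}
By Lemma~\ref{le:vc} it suffices to consider satisfiability. The upper bound is Corollary~\ref{cor:upper}. The lower bounds are Propositions~\ref{pr:hard} and~\ref{pr:undec}.
\end{proof}

\section{\FG{} Reasoning}

In this section $\Gamma$ is hierarchical of depth $d$, and constants may depend on $\Gamma$. We regard $!_A$ as the key of a root sort $A$. Every other arrow $!_A$ is a composition of keys, so we may assume that queries use keys only. A state is then a tree with top node $*$, in which the parent of an element is the value of its key. Elements of root sorts have depth~$1$. We fix a sentence $\theta$ of size $n$ and let $\Phi$ be its set of subqueries.

\subsection{Labels, shapes and blocks}

A label records which subqueries hold at a pair and at the reversed pair. Formally, a \emph{label} is a tuple $r=(A,B,X,Y,e)$. Here $X,Y\subseteq\Phi$ consist of queries of signatures $(A,B)$ and $(B,A)$, and $e\in\{0,1\}$. For queries in $\Phi$ of the appropriate signature we require the following: both sets respect $\neg$ and $\land$; they contain equality iff $e=1$; and $\varphi\cv$ lies in one of them iff $\varphi$ lies in the other. We write $\varphi\in r$ for $\varphi\in X$, and put $r\cv=(B,A,Y,X,e)$.

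Let $f\colon A\to A'$ be a key, let $r$ have sorts $(A',B)$, and let $r'$ have sorts $(A,B)$. We write $r\triangleright r'$ if
\[
f^*\varphi\in r'\iff\varphi\in r,\qquad\qquad \psi\in r'\ \Longrightarrow\ \exists_f\psi\in r,
\]
for all queries $f^*\varphi$ and $\exists_f\psi$ in $\Phi$ with second sort $B$. An assignment $\lambda$ of labels to the pairs of nodes of a tree is \emph{correct} if the following hold at every pair $(u,v)$.
\begin{description}
\item[(L1)] $\lambda(u,v)$ has the sorts of $u$ and $v$, its bit $e$ is $1$ iff $u=v$, and $\lambda(v,u)=\lambda(u,v)\cv$.
\item[(L2)] $\lambda(u,v)\triangleright\lambda(w,v)$ for every child $w$ of $u$.
\item[(L3)] If $\exists_f\varphi\in\lambda(u,v)$, then $\varphi\in\lambda(w,v)$ for some child $w$ of $u$.
\item[(L4)] If $u=*$, then a query $\exists^{\geq k}\varphi\in\Phi$ of matching signature is in $\lambda(*,v)$ iff $\varphi\in\lambda(w,v)$ for at least $k$ children $w$ of $*$.
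\end{description}
A tree carries a model of $\theta$ iff it has a correct $\lambda$ with $\theta\in\lambda(*,*)$. Indeed, the true labels of a model are correct. Conversely, read the tables off a correct $\lambda$. Induction on $\varphi\in\Phi$ shows that $\varphi$ holds at $(u,v)$ iff $\varphi\in\lambda(u,v)$. Lookups use (L2), roll-ups use (L2) and (L3), and counting uses (L4).

\paragraph*{Shapes and types.}
We also use trees whose top node has positive depth, depth being determined by sort. The subtree of $S$ at $u$ is $S_u$. In a \emph{marked tree} each node $u$ of depth $h$ carries labels $\mu_0(u),\dots,\mu_h(u)$. A model is marked by letting $\mu_j(u)=\lambda(u,v)$, where $v$ is the ancestor of $u$ at depth $j$. A node counts as its own ancestor.

The \emph{shape} of a node consists of its sort, its marks, and, for each shape, whether none, one or several of its children have that shape. A child is a \emph{king} if no other child of its parent has its shape. A \emph{colouring} $\ell$ of a marked tree assigns one more label to every node. The \emph{type} of $u$ under $\ell$ is
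\[
\tp_\ell(u)=\bigl(\text{shape of }u,\ \ell(u),\ \{\tp_\ell(w): w\text{ a child of }u\}\bigr).
\]
The members of the last component are its \emph{child types}. Their shapes are exactly the child shapes of $u$, and each king shape occurs exactly once. Conversely, any triple with these two properties is a type: take one subtree for each child type of king shape, and two for each other child type. Under a colouring $\mu_j$, the type of a node is determined by its shape.

There are $2^{O(n)}$ types of depth $d$. If there are $m$ types of depth $h+1$, there are $2^{O(n+m)}$ of depth $h$. So there are at most $\exp_{d-h+1}(O(n))$ types of depth $h$, and each can be written with $\exp_{d-h}(O(n))$ bits.

\paragraph*{Blocks.}
A \emph{block of depth $i$} is a triple $(S,T,\lambda)$. Here $S$ and $T$ are marked trees, identical or disjoint, with tops $a$ and $b$ of depth $i$. The map $\lambda$ labels $(S\times T)\cup(T\times S)$ and satisfies (L1)--(L3) at all these pairs. If $S=T$, the block is \emph{diagonal}, and we also require $\lambda(u,v)=\mu_j(u)$ whenever $v$ is the ancestor of $u$ at depth $j\geq i$.

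The \emph{borders} of the block are the colourings $\lambda(\cdot,b)$ of $S$ and $\lambda(\cdot,a)$ of $T$. Apart from the borders and their converses, the block consists of the blocks on $(S_s,T_t)$, where $s$ and $t$ are children of $a$ and $b$.

\subsection{Rebuilding a block}

Fix $i_0\in\{0,1\}$; all trees in this subsection have tops of depth at least $i_0$. Let $M\geq\max(3,n)$ be any integer that bounds the number of types of depth greater than $i_0$. Define
\[
z_d=1,\qquad N_h=M^{3d}z_h,\qquad z_{h-1}=1+MN_hz_h .
\]
A marked tree is \emph{standard} if, among the children of each node, every non-king shape of depth $h$ that occurs does so exactly $N_h$ times. Every shape belongs to the top of a standard tree. If this top has depth $h$, the tree has at most $z_h=M^{O(1)}$ nodes.

A colouring of a standard tree is \emph{$i$-rich} if, among the children of each node, every type of a non-king child of depth $h$ occurs at least $N_h/M^{3i}$ times. The colourings $\mu_j$ are $0$-rich, and hence $i$-rich for all $i$.

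A \emph{projection} between coloured trees maps top to top, preserves the child relation, and preserves types. Let $\pi\colon S'\to S$ be a projection from a standard tree with an $i$-rich colouring. We call $\pi$ \emph{faithful} for a further colouring $\kappa$ of $S$ if $\kappa\circ\pi$ is $(i+1)$-rich and $\tp_{\kappa\circ\pi}(u')=\tp_\kappa(\pi u')$ for all $u'$. The value of $i$ will be clear from the context.

\begin{lemma}\label{le:proj}
Let $i<d$. Let $S'$ be standard with an $i$-rich colouring, and let $S$ be a coloured tree with the same top type. For any colourings $\kappa_1,\dots,\kappa_m$ of $S$ with $m\leq M$, some projection $\pi\colon S'\to S$ is faithful for all of them. Given a projection $\rho\colon S'\to S$ and a node $w'$, we can also require $\pi w'=\rho w'$.
\end{lemma}

\begin{proof}
Define $\pi$ from the top down. Suppose $\pi u'=u$. Each king child of $u'$ goes to the child of $u$ with the same shape, which also has the same type. Now consider a type of non-king children, of depth $h$. Let $C'$ and $C$ be the sets of children of $u'$ and of $u$ with that type.

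If a member of $C'$ is an ancestor of $w'$, map it as $\rho$ does. For every $j$ and every $\kappa_j$-type that occurs in $C$, map $N_h/M^{3i+3}$ unused members of $C'$ to a member of $C$ with that $\kappa_j$-type. This uses at most $1+M^2N_h/M^{3i+3}\leq N_h/M^{3i}\leq|C'|$ nodes. Map the rest of $C'$ into $C$ arbitrarily.

Every $\kappa_j$-type of a child of $u$ is hit, so induction from the leaves gives $\tp_{\kappa_j\circ\pi}(u')=\tp_{\kappa_j}(u)$. The non-king types are hit often enough for $(i+1)$-richness.
\end{proof}

The next lemma says that the top types of the borders are all we need to know about a block. Its proof applies the kings and the circular choice of witnesses of Gr\"adel, Kolaitis and Vardi~\cite{gkv} at every depth, to subtrees instead of elements.

\begin{lemma}\label{le:block}
Let $(S,T,\lambda)$ be a block of depth $i$. Let $S',T'$ be standard trees, identical if $S=T$ and disjoint otherwise. Let $\ell',\kappa'$ be $i$-rich colourings of $S',T'$ with the same top types as the two borders, where $\ell'=\kappa'=\mu_i$ in the diagonal case. Then there is a block $(S',T',\lambda')$ with borders $\ell'$ and $\kappa'$.
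\end{lemma}

\begin{proof}
We use downward induction on $i$. If $i=d$, the trees are single nodes and we copy the labels. Let $i<d$, let $a,b,a',b'$ be the four tops, and put $z=z_{i+1}$. Types and projections refer to the borders and to $\ell',\kappa'$. The non-king children of $a'$, and those of $b'$, fall into \emph{classes} by type. Each class has at least $N_{i+1}/M^{3i}\geq M^3z$ members.

Every definition below is also made with the two sides exchanged. In the diagonal case the sides coincide and it is made once.

\smallskip\noindent\emph{Step 1: tasks and helpers.}
We construct projections $\rho\colon S'\to S$ and $\bar\rho\colon T'\to T$, equal in the diagonal case, such that
\begin{equation}\label{eq:anchor}
\text{on the subtree of each child of $a'$, $\rho$ is faithful for $\lambda(\cdot,t)$ for all king children $t$ of $b$.}
\end{equation}
There are at most $M$ such kings. So once the image of a child is chosen, Lemma~\ref{le:proj} extends $\rho$ to its subtree. The images of king children are forced, and we treat their subtrees first, on both sides.

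Suppose $\rho$ is defined on the subtree of a child $s'$ of $a'$. A \emph{task} of $s'$ is a pair $(u',\varphi)$ with $u'\in S'_{s'}$ and $\exists_f\varphi\in\lambda(b,\rho u')$. There are at most $nz$ tasks of $s'$. By (L3) we can fix for each a \emph{witness}: a child $t$ of $b$ with $\varphi\in\lambda(t,\rho u')$. The task is \emph{open} if $t$ is not a king and $t\neq\rho s'$. Each open task will get a \emph{helper}, a child of $b'$ with the type of its witness.

The king children of $a'$ have at most $Mnz\leq M^2z$ open tasks in total. Give these pairwise distinct helpers, and let $\bar\rho$ send each helper to the witness of its task. When this has been done on both sides, choose images of the right types for the remaining children, and complete $\rho$ and $\bar\rho$.

Next split each class into three parts, numbered modulo $3$, each with at least $nz$ members. If a non-king $s'$ lies in a part numbered $j$, give its open tasks pairwise distinct helpers from parts numbered $j+1$. Now no helper is a king, no node helps itself, and no two nodes help each other. A node helps another with at most one task.

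\smallskip\noindent\emph{Step 2: the smaller blocks.}
Consider distinct children $s'$ of $a'$ and $t'$ of $b'$; in the diagonal case, consider each unordered pair once. We choose distinct children $s$ of $a$ and $t$ of $b$ with the types of $s'$ and $t'$, and projections
\[
\pi\colon S'_{s'}\to S_s\ \text{ faithful for }\lambda(\cdot,t),\qquad
\bar\pi\colon T'_{t'}\to T_t\ \text{ faithful for }\lambda(\cdot,s).
\]
The choice obeys two rules and their mirror images.
\begin{description}
\item[(K)] If $t'$ is a king, then $s=\rho s'$ and $\pi$ is the restriction of $\rho$.
\item[(H)] If $t'$ helps $s'$ with $(u',\varphi)$, then $s=\rho s'$, $t$ is the witness, and $\pi u'=\rho u'$.
\end{description}
These rules are compatible. At most one instance of (H) applies. If $t'$ helps $s'$, then $t'$ is not a king, so the only other rule that can apply is the mirror image of (K), with $s'$ a king. It demands $t=\bar\rho t'$, which Step~1 arranged, and it constrains $\bar\pi$ rather than $\pi$. Faithfulness follows from~\eqref{eq:anchor} under (K), and from Lemma~\ref{le:proj} otherwise.

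We must also check that $s\neq t$ is possible in the diagonal case. Under (H) it holds because the task is open. If $s'$ or $t'$ is a king, their shapes differ. In the remaining case $s$ and $t$ are unconstrained apart from their types. Types are determined by shapes here, and each non-king shape belongs to at least two children of $a$.

Apply the induction hypothesis to the block on $(S_s,T_t)$. It gives a block on $(S'_{s'},T'_{t'})$ with
\begin{equation}\label{eq:copy}
\lambda'(u',t')=\lambda(\pi u',t),\qquad \lambda'(v',s')=\lambda(\bar\pi v',s).
\end{equation}
In the diagonal case we also need a block for $s'=t'$. Apply the induction hypothesis to the diagonal block at $s=t=\rho s'$, with the colouring $\mu_{i+1}$. Projections preserve marks, so~\eqref{eq:copy} holds here with $\pi=\bar\pi=\rho$.

Finally put $\lambda'(u',b')=\ell'(u')$ and $\lambda'(v',a')=\kappa'(v')$, and give the reversed pairs the converse labels. This is consistent at $(a',b')$, which receives $\lambda(a,b)$.

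\smallskip\noindent\emph{Step 3: correctness.}
Condition (L1), and the condition on marks in the diagonal case, hold by construction. By induction and symmetry, it remains to check (L2) and (L3) at pairs $(u',b')$, and at pairs $(b',u')$ with $u'\neq a'$.

At $(u',b')$ they depend only on the colours of $u'$ and its children. They hold because $u'$ and $\rho u'$ have the same type.

Consider $(b',u')$, with $u'$ in the subtree of the child $s'$. Let $t'$ be a child of $b'$, and let $t,\pi$ be the choices made for $(s',t')$. Since $\pi$ preserves colours, $\lambda'(b',u')=\lambda(b,\pi u')$. By~\eqref{eq:copy}, $\lambda'(t',u')=\lambda(t,\pi u')$. So (L2) is inherited from $\lambda$.

For (L3), let $\exists_f\varphi\in\lambda'(b',u')=\lambda(b,\rho u')$, and let $t$ be the witness of the task $(u',\varphi)$. If the task is open, let $t'$ be its helper. If $t=\rho s'$, let $t'=s'$. Otherwise $t$ is a king other than $\rho s'$. Then let $t'$ be the child of $b'$ with the shape of $t$; it differs from $s'$, and (K) applies. In all three cases~\eqref{eq:copy} gives $\lambda'(t',u')=\lambda(t,\rho u')$, and this label contains $\varphi$.
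\end{proof}

\begin{corollary}\label{cor:small}
Let $\Gamma$ be hierarchical of depth $d$, with no counted sort. A satisfiable sentence of size $n$ has a model with at most $\exp_d(O(n))$ elements. An invalid triple of size $n$ fails on a state with at most $\exp_d(n^{O(1)})$ elements.
\end{corollary}

\begin{proof}
A model is a diagonal block of depth $0$. Apply Lemma~\ref{le:block} with $i_0=0$ and $M=\exp_d(O(n))$. Condition (L4) is vacuous, so the standard tree carries a model. For triples, use the verification condition from Lemma~\ref{le:vc}.
\end{proof}

\subsection{Certificates for counting}

Rebuilding the block of depth $0$ changes the number of children of $*$, and so may destroy (L4). We therefore keep these children and rebuild only the blocks of depth $1$. The subtree of a child $x$ takes part in one block for every child $y$, and each block colours it. We need to express that all these colourings fit on one tree and jointly satisfy the conditions at the pairs $(*,u)$.

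Let $\xi$ be a shape, and let $r$ be the converse of its mark $\mu_0$. For a type $\tau$ of shape $\xi$, let $r_\tau$ be the converse of its colour. A \emph{family} $(\tau_y)_{y\in I}$ consists of finitely many types of one shape $\xi$. It is \emph{locally coherent} if (L2)--(L4) hold at $(*,u)$ when $I$ is read as the set of children of $*$, $r$ as $\lambda(*,u)$, and $r_{\tau_y}$ as $\lambda(y,u)$.

A type $\tau$ of shape $\xi$ is \emph{quiet} if $r\triangleright r_\tau$, and $\varphi\notin r_\tau$ whenever $\exists^{\geq k}\varphi\in\Phi$ has the signature of $r$ but is not in $r$. Adding quiet types preserves local coherence.

A \emph{selection} from $(\tau_y)_{y\in I}$ is a family $(\sigma_y)_{y\in I}$ in which each $\sigma_y$ is a child type of $\tau_y$. By downward recursion on depth, a nonempty family is \emph{coherent} if it is locally coherent and, for every $y$ and every child type $\sigma$ of $\tau_y$, some coherent selection has $\sigma_y=\sigma$.

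\begin{lemma}\label{le:coh}
A nonempty family $(\tau_y)_{y\in I}$ is coherent iff some marked tree has colourings $\ell_y$ with top types $\tau_y$ such that $(\tp_{\ell_y}(u))_{y\in I}$ is locally coherent at every node $u$.
\end{lemma}

\begin{proof}
We use downward induction on depth. Given such a tree, each child of the top yields a coherent selection, and these selections cover all child types.

Conversely, each coherent selection is realised by a tree. Place these trees below a new top with the required sort, marks and colours. Use one copy if the shape of the selection is a king shape, and two otherwise. A king shape admits only one selection, and every child type occurs in a coherent selection. So the top has the required shape and types.
\end{proof}

The tree in this lemma may have to grow with $I$. For instance, each $y$ may demand a node that points to $y$, while counting allows every node only one pointer. Nevertheless coherence has a certificate whose size does not depend on $I$. The reason is that a selection which works for one index can be reused for almost all indices with the same demand.

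We define \emph{plans} $\mathcal P$ of shape $\xi$, together with sets $\Free(\mathcal P)$ of types of that shape, by downward recursion on depth. A plan has a finite set $D$ of \emph{slots}, a type $\tau_j$ of shape $\xi$ for each slot $j$, and a list of \emph{subplans} $(\mathcal Q,\iota)$. Here $\mathcal Q$ is a plan whose shape is a child shape of $\xi$, and $\iota$ injects the slots of $\mathcal Q$ into $D$. The type of each slot $j$ of $\mathcal Q$ must be a child type of $\tau_{\iota(j)}$.

Let $y$ be an index with a type $\tau$, either a slot or a new index. It \emph{tolerates} $(\mathcal Q,\iota)$ if $y\in\im\iota$ or $\tau$ has a child type in $\Free(\mathcal Q)$. The subplan \emph{serves} a child type $\sigma$ of $\tau$ at $y$ if one of the following holds:
\begin{enumerate}
\item[(a)] $y=\iota(j)$ for a slot $j$ of $\mathcal Q$ of type $\sigma$;
\item[(b)] $y\notin\im\iota$ and $\sigma\in\Free(\mathcal Q)$;
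\item[(c)] $y\notin\im\iota$, some slot $j$ of $\mathcal Q$ has type $\sigma$, and $\tau_{\iota(j)}$ has a child type in $\Free(\mathcal Q)$.
\end{enumerate}
The index is \emph{covered} if it tolerates all subplans and each of its child types is served by some subplan.

We require of a plan that $(\tau_j)_{j\in D}$ is locally coherent and that every slot is covered. The set $\Free(\mathcal P)$ consists of the quiet types with which a new index would be covered. A family \emph{follows} $\mathcal P$ if the slots can be injected into its indices, preserving types, so that all other indices have types in $\Free(\mathcal P)$. Since the recursion has depth at most $d$, both being a plan and membership in $\Free(\mathcal P)$ can be checked in polynomial time.

\begin{lemma}\label{le:plan}
A nonempty family that follows a plan is coherent. A coherent family of depth $h\geq1$ follows a plan that can be written with $\exp_{d-h}(n^{O(1)})$ bits.
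\end{lemma}

\begin{proof}
Both claims are proved by downward induction on depth.

Suppose a family follows $\mathcal P$, and identify the slots with their indices. The family is locally coherent, because the other indices are quiet. Let $\sigma$ be a child type of $\tau_y$, served at $y$ by $(\mathcal Q,\iota)$. At each index $\iota(j)$ select the type of the slot $j$. At every other index select a child type in $\Free(\mathcal Q)$, which exists by tolerance. In case (a) this selects $\sigma$ at $y$. In case (b), change the choice at $y$ to $\sigma$. In case (c), move the slot $j$ to $y$ and select a member of $\Free(\mathcal Q)$ at $\iota(j)$. In each case the selection follows $\mathcal Q$, so it is coherent.

Now let $(\tau_y)_{y\in I}$ be coherent of depth $h$. Form $D_0\subseteq I$ as follows. Take a witness for each instance of (L3). For each query $\exists^{\geq k}\varphi$, take $k$ indices $y$ with $\varphi\in r_{\tau_y}$, or all of them if there are fewer. Then $|D_0|\leq n$, every subfamily containing $D_0$ is locally coherent, and the indices outside $D_0$ are quiet. If $h=d$, the slots $D_0$ without subplans form the required plan.

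Let $h<d$. Let $\beta\geq n$ bound the lengths of types of depth $h+1$ and of the plans given by the induction hypothesis. A \emph{demand} is a pair $(y,\sigma)$ with $\sigma$ a child type of $\tau_y$. For each demand choose a coherent selection with $\sigma_y=\sigma$, a plan $\mathcal Q$ of length at most $\beta$ that it follows, and the corresponding injection $\iota$ into $I$. Every index tolerates $(\mathcal Q,\iota)$, and this pair serves its own demand by (a) or (b).

Group the demands by $(\mathcal Q,\sigma)$. In each group choose a demand $(y_0,\sigma)$, if possible one for which $\tau_{y_0}$ has a child type in $\Free(\mathcal Q)$. Let $\iota_0$ be its injection. We claim that $(\mathcal Q,\iota_0)$ serves every demand $(y,\sigma)$ of the group with $y\notin\im\iota_0$. By tolerance, such a $\tau_y$ has a child type in $\Free(\mathcal Q)$. By the choice of $y_0$, so does $\tau_{y_0}$. If $y_0\in\im\iota_0$, then (c) applies. Otherwise $\sigma\in\Free(\mathcal Q)$ and (b) applies.

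From each group keep $(\mathcal Q,\iota_0)$ and the pairs chosen for the at most $\beta$ demands with $y\in\im\iota_0$. These are the subplans. Let $D$ consist of $D_0$ and their images. Every index in $I$ is covered, so we have a plan and the family follows it. There are $2^{O(\beta)}$ groups, hence $2^{O(\beta)}$ subplans and slots. A type of depth $h$ takes $2^{O(\beta)}$ bits. The plan therefore has length $2^{O(\beta)}$.
\end{proof}

\subsection{Eliminating the joins}

The \emph{root part} of a state is the structure whose universe is the union of the root sorts. It has a unary predicate for each root sort, and the tables both of whose columns have root sorts.

\begin{theorem}\label{th:elim}
Let $\Gamma$ be hierarchical of depth $d$. From an \FG{} sentence $\theta$ of size $n$ one can compute, in time $\exp_{d-1}(n^{O(1)})$, a \CT{} sentence $\theta^\flat$ with the following property. After auxiliary predicates are dropped, the finite models of $\theta^\flat$ are exactly the nonempty root parts of models of $\theta$.
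\end{theorem}

\begin{proof}
Call a quantity \emph{small} if it is at most $\exp_{d-1}(n^{O(1)})$. Types of depth $1$ have small length, and so do the plans of Lemma~\ref{le:plan}. We use one predicate per bit. Binary predicates attach a type $\tau_{xy}$ of depth $1$ to each pair $(x,y)$ of the universe $I$. Unary predicates attach to each $x$ a plan $\mathcal P_x$, and a label $r_0$ that is the same for all $x$. The sentence $\theta^\flat$ says the following.
\begin{enumerate}
\item For $x\neq y$, the types $\tau_{xy}$ and $\tau_{yx}$ are the top types of the borders of some non-diagonal block of depth $1$. The type $\tau_{xx}$ is the top type of the border of some diagonal block of depth $1$.
\item The family $(\tau_{xy})_{y\in I}$ follows $\mathcal P_x$. In particular it has a single shape $\xi_x$.
\item On a tree of shape $\xi_x$, putting $\lambda(u,*)=\mu_0(u)$ and $\lambda(*,u)=\mu_0(u)\cv$ satisfies (L1)--(L3) at all pairs $(u,*)$.
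\item We have $\theta\in r_0$. Conditions (L1)--(L4) hold at $(*,*)$ when $\lambda(*,*)=r_0$ and $\lambda(x,*)$ is the mark $\mu_0$ of $\xi_x$.
\item The sort of $x$ is that of $\xi_x$, and the tables at $(x,y)$ are as listed in the colour of $\tau_{xy}$.
\end{enumerate}

\noindent\emph{Size.}
Take $i_0=1$, so that $M$ can be small. If a block as in item~1 exists, then one exists on standard trees. In the diagonal case this is Lemma~\ref{le:block}. In the other case, first apply Lemma~\ref{le:proj} to the $0$-rich colouring $\mu_0$ of a standard tree, with a border as $\kappa_1$. Doing so on both sides gives the $1$-rich colourings that Lemma~\ref{le:block} needs.

Standard trees have small size, so item~1 can be verified in small nondeterministic time from the bits attached to $(x,y)$ and $(y,x)$. The same is true of item~3, of the statement that $\mathcal P_x$ is a plan, and of the statement $\tau_{xy}\in\Free(\mathcal P_x)$. The Cook--Levin construction turns each into a small quantifier-free formula, with further binary predicates holding the computation. For item~2, use one binary predicate per slot. Say that each slot of $\mathcal P_x$ is filled by exactly one $y$, which has the right type, that no $y$ fills two slots, and that all other $y$ have free types. Items~4 and~5 are directly expressible in \CT.

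\smallskip\noindent\emph{From $\theta$ to $\theta^\flat$.}
Given a model, take its true labels and marks. Let $I$ be the set of children of $*$, and let $\tau_{xy}$ be the type of $x$ under $\lambda(\cdot,y)$. Item~2 holds for suitable plans by Lemmas~\ref{le:coh} and~\ref{le:plan}. The other items hold by the correctness of $\lambda$.

\smallskip\noindent\emph{From $\theta^\flat$ to $\theta$.}
Take a finite model of $\theta^\flat$. By item~2 and Lemmas~\ref{le:plan} and~\ref{le:coh}, each $x$ has a marked tree $S^x$ with colourings $\ell_{xy}$ of top types $\tau_{xy}$, locally coherent at every node.

Now choose $M$ anew, so that also $M\geq|I|$. Let $U^x$ be a standard tree of shape $\xi_x$. Lemma~\ref{le:proj}, applied to the colourings $\mu_0$, gives a projection $\pi_x\colon U^x\to S^x$ that is faithful for all $\ell_{xy}$ at once. So $\ell_{xy}\circ\pi_x$ is $1$-rich and has top type $\tau_{xy}$. A top type records which colours occur with which shapes anywhere in the tree. Hence item~1 implies $\ell_{xx}\circ\pi_x=\mu_1$.

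Place the trees $U^x$ disjointly below $*$, and identify $x$ with the top of $U^x$. For each unordered pair $\{x,y\}$, including $x=y$, item~1 and Lemma~\ref{le:block} give a block on $(U^x,U^y)$ with borders $\ell_{xy}\circ\pi_x$ and $\ell_{yx}\circ\pi_y$. Label the pairs involving $*$ as in items~3 and~4.

The conditions (L1)--(L4) hold inside the blocks, at the pairs $(u,*)$, and at $(*,*)$. Consider a pair $(*,u)$ with $u\in U^x$. The labels $\lambda(*,u)$ and $\lambda(y,u)$ are the converses of $\mu_0(\pi_xu)$ and $\ell_{xy}(\pi_xu)$. So the conditions at $(*,u)$ follow from local coherence at $\pi_xu$. We have a model of $\theta$, and by item~5 it has the given root part.
\end{proof}

\begin{corollary}\label{cor:upper}
For hierarchical $\Gamma$ of depth $d$, satisfiability of \FG{} is in $d$-NEXPTIME.
\end{corollary}

\begin{proof}
If the root part is empty, the tree is just $*$, and it suffices to guess one label. Otherwise use Theorem~\ref{th:elim} and Pratt-Hartmann's theorem that finite satisfiability of \CT{} is in NEXPTIME~\cite{ph05}.
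\end{proof}

Because the root part is preserved, other results on \CT{} carry over. Charatonik and Witkowski~\cite{cw} proved that finite satisfiability of \CT{} is decidable when one of the binary predicates must be a linear order. Hence, for hierarchical $\Gamma$, verification remains decidable if one table is assumed to order a root sort linearly in the initial state. This table may occur freely in joins.

\section{Lower Bounds}

We use Wang tiles, which have a colour on each of their four sides. Adjacent tiles must agree on their common side.

\subsection{Each level of keys costs one exponential}

\begin{proposition}\label{pr:hard}
For hierarchical $\Gamma$ of depth $d$, satisfiability of \FG{} is $d$-NEXPTIME-hard, even for sentences without counting.
\end{proposition}

\begin{proof}
We use nested counters, an idea due to Stockmeyer~\cite{stock} and applied to pairs of trees in~\cite{gjl}. Take a path $A_d\to\dots\to A_1$ in $\Gamma$; the other sorts play no role. Put $e_d=2^n$ and $e_h=2^{e_{h+1}}$, so that $e_1=\exp_d(n)$. We give each element of $A_h$ a \emph{value} below $e_h$. We also define queries $\n{Eq}_h$, $\n{Succ}_h$, $\n{Min}_h$ and $\n{Max}_h$, which express equal values, successive values, the value $0$ and the value $e_h-1$.

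On $A_d$ the value is given by $n$ unary tables, and the four queries are Boolean combinations. Let $h<d$, and take unary tables $\n{Bit}$ and $\n{Carry}$ on $A_{h+1}$. Being siblings is expressible, so we can require the following.
\begin{itemize}
\item Each element of $A_h$ has a child of value $0$. Each child of non-maximal value has a sibling with the next value.
\item Siblings of equal value agree on $\n{Bit}$.
\item Children of value $0$ are in $\n{Carry}$. If $u,v$ are siblings and $\n{Succ}_{h+1}(u,v)$, then $\n{Carry}(v)\leftrightarrow\n{Carry}(u)\land\n{Bit}(u)$.
\end{itemize}
The children of $x\in A_h$ then spell out a binary number with $e_{h+1}$ digits, the value of $x$. The queries $\n{Min}_h(x)$ and $\n{Max}_h(x)$ say that no child, or every child, is in $\n{Bit}$. The query $\n{Eq}_h(x,y)$ says that $\n{Bit}(u)\leftrightarrow\n{Bit}(v)$ for all children $u$ of $x$ and $v$ of $y$ with $\n{Eq}_{h+1}(u,v)$. This takes one roll-up in each column. The query $\n{Succ}_h(x,y)$ says that $\neg\n{Max}_h(x)$, and that $\n{Bit}(v)\leftrightarrow(\n{Bit}(u)\oplus\n{Carry}(u))$ for all such $u,v$. These queries have polynomial size, and every value can be realised.

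With a second copy of the tables that hold the digits of $A_1$, each element of $A_1$ gets two values, its coordinates. Let a tile set with a corner tile be given. Require that some element has coordinates $(0,0)$ and carries the corner tile, and that every element has a right and an upper neighbour unless the relevant coordinate is maximal. Require also that every element carries exactly one tile, that equal coordinates imply equal tiles, and that neighbours match. This is satisfiable iff the square of side $\exp_d(n)$ can be tiled with the given corner. With $n$ in unary, that problem is $d$-NEXPTIME-hard by the usual encoding of Turing machine computations as tilings~\cite{bgg}.
\end{proof}

\subsection{Key graphs that are not hierarchical}

\begin{proposition}\label{pr:undec}
If $\Gamma$ is not hierarchical, then satisfiability of \FG{} is undecidable.
\end{proposition}

\begin{proof}
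There are three cases. In the models we construct, sorts that are not mentioned are singletons, and keys that are not mentioned are constant. The first two cases use the fact that it is undecidable whether a tile set tiles some torus $\mathbb Z_m\times\mathbb Z_m$~\cite{gk}. In both, tables of signature $(A,A)$ put exactly one tile on each pair, and $A$ is required to be nonempty.

\smallskip\noindent\emph{A cycle.}
Let $g\colon A\to A$ be the composition of the keys on a simple cycle. Using lookups, require that the tile at $(x,y)$ matches the tile at $(g(x),y)$ on its east side and the tile at $(x,g(y))$ on its north side. In a model, $g$ has a periodic orbit $O$, and $O\times O$ is a tiled torus. Conversely, given a tiled torus, let all sorts on the cycle be copies of $\mathbb Z_m$. Let one key add $1$ and let the others be identities.

\smallskip\noindent\emph{Two outgoing keys.}
Let $\Gamma$ be acyclic, with distinct keys $f\colon A\to B$ and $g\colon A\to C$; possibly $B=C$. Take a unary table $E$ on $A$. Require that each $x\in E$ has some $x'\notin E$ with $f(x')=f(x)$, and that each $x\notin E$ has some $x'\in E$ with $g(x')=g(x)$. Call such an $x'$ a successor of $x$.

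Further tables assign one side colour $H_f(b,y)$ to each pair in $B\times A$, and one side colour $H_g(c,y)$ to each pair in $C\times A$. For $x\in E$, require that the tile at $(x,y)$ has east colour $H_f(f(x),y)$ and west colour $H_g(g(x),y)$. For $x\notin E$, exchange east and west. Impose the same conditions in the second column, with fresh tables, for north and south.

If $x'$ is a successor of $x$, the east colour at $(x,y)$ equals the west colour at $(x',y)$, and similarly in the second column. Following successors in a model leads to a cycle, and hence to a tiled torus. Conversely, a tiled torus can be doubled to one on $\mathbb Z_{2m}\times\mathbb Z_{2m}$. Take $A=\mathbb Z_{2m}$, let $E$ be the even elements, and let $B$ and $C$ be copies of $\mathbb Z_m$. Put $f(x)=\lfloor x/2\rfloor$ and $g(x)=\lceil x/2\rceil \bmod m$. Each fibre of $f$ or $g$ consists of two adjacent positions, and we assign it the colour of their common side.

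\smallskip\noindent\emph{A counted sort with a key.}
Let $f\colon A\to B$ with $A$ counted and $B\neq A$. We reduce from the halting problem for deterministic two-counter machines started with empty counters~\cite{minsky}. An element $b\in B$ is a configuration. It carries exactly one control state, and counter $i$ is the number of its children, meaning $f$-preimages, in a unary table $C_i$.

Counting lets us say that a query of signature $(A,A)$ is a partial injection. Require that each $b$ has exactly one child in a table $\n{Rep}$; uniqueness is expressed by $\n{Rep}(x)\land\n{Rep}(y)\land f(x)=f(y)\to x=y$. Take a table $\n{Next}$ of signature $(B,B)$, and require that $\n{Rep}(x)\land\n{Rep}(y)\land\n{Next}(f(x),f(y))$ is a partial injection. Then so is $\n{Next}$. Add the following requirements, for $i=1,2$.
\begin{itemize}
\item Some $b_0$ has the initial state, empty counters and no predecessor under $\n{Next}$. Exactly the non-halting configurations have successors. The state of the successor is the one prescribed by the machine; a zero test is a roll-up of $C_i$.
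\item There are tables $\n{Dec}_i,\n{Inc}_i\subseteq C_i$. Suppose $\n{Next}(b,b')$. Then $b$ has exactly one child in $\n{Dec}_i$ if the step decrements counter $i$, and none otherwise. Likewise $b'$ has exactly one child in $\n{Inc}_i$ if the step increments it, and none otherwise.
\item A partial injection $G_i$ satisfies $G_i(x,y)\to\n{Next}(f(x),f(y))$. Its domain consists of the elements of $C_i\setminus\n{Dec}_i$ whose parent has a successor. Its range consists of the elements of $C_i\setminus\n{Inc}_i$ whose parent has a predecessor.
\end{itemize}
If $\n{Next}(b,b')$, then $G_i$ matches the children of $b$ in $C_i\setminus\n{Dec}_i$ bijectively with the children of $b'$ in $C_i\setminus\n{Inc}_i$. So the path from $b_0$ is the run of the machine. It never repeats an element, since $\n{Next}$ is injective and $b_0$ has no predecessor. As $B$ is finite, the run halts. Conversely, a halting run gives a model with one element of $B$ per configuration.
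\end{proof}

\section{Discussion}

\paragraph*{Related work.}
The script language, and the use of substitution to compute weakest preconditions, come from~\cite{source}. In our terms that paper treats the key graph with one sort, no keys and no counting. Key graphs of depth one give many-sorted \FO{} and \CT, for which the complexity of satisfiability is known from~\cite{gkv,ph05}.

The closest work on hierarchies is by Fiuk, Kiero\'nski and Michielini~\cite{fkm}, who show that \FO{} with nested equivalence relations is NEXPTIME-complete. Their logic corresponds to a chain of keys in which all tables lie on the lowest sort and only equality is looked up. It has no tables between classes, such as $\n{PC}$, and no roll-up that keeps a second column, such as \texttt{Home}. Pratt-Hartmann~\cite{ph15} shows that \CT{} is decidable with one equivalence relation and undecidable with two. Storing a counter as the size of a class, as in our last reduction, follows that work. Kourtis and Pratt-Hartmann~\cite{kph} add path-functional dependencies to the guarded part of \CT.

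A pair of nodes moving in a tree can be seen as a point of a product of modal frames. Gabbay and Shehtman~\cite{gs} proved that the product logic $\mathbf K\times\mathbf K$ is decidable, and Shehtman~\cite{sh} studied squares in which the coordinates can be exchanged. G\"oller, Jung and Lohrey~\cite{gjl} showed that the complexity of $\mathbf K\times\mathbf K$ grows by one exponential per unit of switching depth. These results anticipate our bounds for sentences without equality and counting. Equality is a real obstacle in that setting: Hampson, Kikot and Kurucz~\cite{hkk} showed that a diagonal constant can make a decidable product undecidable. Lemma~\ref{le:block} handles equality on the square of a tree of bounded depth, and Lemma~\ref{le:plan} adds counting at the top.

Other decidable formalisms admit joins under different restrictions. Guarded-negation SQL~\cite{bco} allows arbitrary positive joins, but cannot require a property of all pairs, as \FO{} can. The many-sorted fragments of Abadi, Rabinovich and Sagiv~\cite{ars} allow acyclic systems of functions, but restrict quantifier alternation. Deutsch, Li and Vianu~\cite{dlv} verify temporal properties of workflows that follow foreign keys in a read-only database.

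\paragraph*{Conclusion and future work.}
For loop-free scripts over two-column tables, the key graph decides whether foreign-key joins can be verified, and its depth gives the exact complexity. The criterion can be read off a schema.

The classification concerns all scripts and specifications over a given key graph. A graph that is not hierarchical may still have decidable cases, for example if the signatures of tables are restricted, or if individual uniqueness constraints replace counting over a whole sort. We have not classified these finer problems, and we have not treated arithmetic or recursion. The procedure has not been implemented. Without counting, Corollary~\ref{cor:small} makes a bounded search for counterexamples with a SAT solver, as used in~\cite{source}, complete. How such a search performs on real schemas remains to be tested.

\end{document}
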